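\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,enumitem,lettrine}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\df}{\stackrel{\mathrm{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hmu}{\widehat{\mu}^{N}}

\begin{document}

\title[A short proof of the mean-field limit for the Sch\"onberg measure]
{A Short Proof of the Mean-Field Limit for Learning the Sch\"onberg Measure
of Radial Basis Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khuzani, Ye, Napel and Xing learn the Sch\"onberg measure of a radial kernel
with projected Langevin particles. Their main theorem says that the empirical
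measure of the particles converges to a solution of a McKean--Vlasov equation
with Robin boundary conditions. We give a short, self-contained proof.
Specifically, a one-sided Taylor expansion shows that each cosine coefficient
of the empirical measure nearly solves an ordinary differential equation. One
Gr\"onwall estimate for these equations then gives convergence, existence and
uniqueness. The same equations show that the limit has a smooth density, which
meets the boundary conditions pointwise. The step size may tend to zero at any
rate. We use no stochastic calculus, reflected process, coupling or tightness
argument, and we quote no regularity theorem for parabolic equations.
\end{abstract}
\maketitle

\section{Introduction}
\lettrine{\textbf{A}}{ radial} kernel that is continuous and positive definite
in every dimension is a mixture of Gaussians. Choosing such a kernel from data
therefore amounts to choosing a measure on the half-line. Khuzani, Ye, Napel
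and Xing \cite{KYNX} represent this measure by $N$ particles, move the particles
by noisy stochastic gradient steps, and project them onto a fixed interval
after each step. Their main result \cite[Thm.~3.2]{KYNX} describes the limit
$N\to\infty$ by a nonlinear partial differential equation (PDE) with zero flux
at the endpoints. The projection is what makes this limit delicate. In
continuous time it turns into a boundary local time, and much of the proof in
\cite{KYNX} is spent comparing the algorithm with a reflected diffusion.

In this paper we prove the theorem without that diffusion. Two observations
replace it. First, projection can only decrease a test function that grows away
from the interval, and both $\cos kx$ and $-\cos kx$ are limits of such
functions on $[0,\pi]$. So the effect of the projection never has to be
estimated. Second, up to a constant, the squared $L^2$ distance between two
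distribution functions is the sum of the squared differences of the cosine
coefficients of the measures, with the summable weights $k^{-2}$. So the
frequencies can be treated one at a time, with no uniformity in $k$.

\subsection{Related works}
The proof in \cite{KYNX} passes through three auxiliary processes. It compares
them using Girsanov's theorem, Pinsker's inequality, Tanaka's inequality and
moment bounds for local times, and it quotes the forward equation of the
limiting process from the literature. The proof sketch in \cite{KHICB}, for a
related model, also rests on comparison with a reflected diffusion. Earlier,
Javanmard, Mondelli and Montanari \cite{JMM}, building on \cite{MMN}, proved a
quantitative mean-field limit for projected noisy gradient descent on convex
domains by way of a nonlinear reflected process.

Such processes go back to Sznitman \cite{Szn84}; see \cite{HST} for recent
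results. The shortest route to the theorem that we know from this literature
combines synchronous coupling \cite{Szn91}, or the pathwise method of Coghi,
Deuschel, Friz and Maurelli \cite{CDFM}, with the Lipschitz continuity of the
Skorokhod map on an interval \cite{KLRS}. On that route one solves the Skorokhod
problem, constructs the nonlinear process, and bounds the coupling and
discretization errors. One then applies It\^o's formula to get a weak equation,
and parabolic regularity theory to get a density and boundary conditions. That
route also gives rates and convergence of trajectories, which the theorem does
not assert and which we do not obtain.

Each of our ingredients has a precedent. Test functions whose normal derivative
has a sign come from the submartingale problem of Stroock and Varadhan
\cite{SV}, who also treated approximation by Markov chains. Ni, Wang, Wang and
Zhu \cite{NWWZ} analyze a single projected Langevin chain with Neumann test
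functions, by bounding the accumulated squared overshoot. The closest work to
our stability estimate is that of Bechtold and Coppini \cite{BC}. They prove a
law of large numbers for diffusions in $\R^d$ from Duhamel's formula in a
negative Sobolev space, controlling the noise in that space by rough paths.
Distribution functions are a familiar tool for particles on the line \cite{BT},
and complex time is a classical device for semilinear parabolic equations; see,
\textit{e.g.}, \cite{HM}. Our contribution is to combine these ideas so that the
only probabilistic estimate left concerns a real-valued martingale in discrete
time.

\subsection{Paper Outline} There are three parts.
\begin{itemize}[leftmargin=*]
\item \textit{The Particle Method}: Section \ref{sec:prelim} recalls the
algorithm and fixes its normalization.
\item \textit{The Mean-Field Limit}: Section \ref{sec:main} states the theorem
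and compares it with the statement in \cite{KYNX}.
\item \textit{The Proof}: Appendix \ref{app} derives the theorem from three
lemmas and then proves them.
\end{itemize}

\section{Preliminaries and the Particle Method for Kernel Learning}
\label{sec:prelim}

\subsection{Radial Kernels and the Risk}
By Sch\"onberg's theorem \cite{Sch}, the continuous radial kernels that are
positive semi-definite in every dimension and equal $1$ on the diagonal are
\[
K_\nu(\bm x,\tilde{\bm x})=\int e^{-\xi\varrho}\,\nu(\dd\xi),
\qquad \varrho\df\|\bm x-\tilde{\bm x}\|_2^2,
\]
where $\nu$ is a probability measure on $\R_+$. Let $\bm z=(y,\bm x)$ and
$\tilde{\bm z}=(\tilde y,\tilde{\bm x})$ be independent labeled examples with
law $P$. This law may be the population law or the uniform law on a training
set. The goal in \cite{KYNX} is to minimize the mean of
$\gamma^{-1}(\gamma y\tilde y-K_\nu(\bm x,\tilde{\bm x}))^2$, where $\gamma>0$.
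The first variation of this loss in $\nu$ has the form
\begin{equation}\label{eq:j}
j(\xi,\nu;\bm z,\tilde{\bm z})\df c_1\,y\tilde y\,e^{-\xi\varrho}
+c_2\int e^{-(\xi+\xi')\varrho}\,\nu(\dd\xi').
\end{equation}
We allow any $\bm c=(c_1,c_2)\in\R^2$, and put
$J(\xi,\nu)\df\E_{P^{\otimes2}}[j(\xi,\nu;\bm z,\tilde{\bm z})]$.

\subsection{Projected Langevin Particles}
Let $\mathscr P_\Xi$ be the nearest-point projection onto an interval $\Xi$.
Given a step size $\eta>0$ and an inverse temperature $\beta\in(0,\infty)$, the
particles $i=1,\dots,N$ evolve by
\begin{equation}\label{eq:alg}
\xi^i_{m+1}=\mathscr P_\Xi\Big(\xi^i_m
-\eta\,\partial_\xi j(\xi^i_m,\hmu_m;\bm z_m,\tilde{\bm z}_m)
+\sqrt{2\eta/\beta}\,\zeta^i_m\Big),
\qquad \hmu_m\df\frac1N\sum_{i=1}^N\delta_{\xi^i_m}.
\end{equation}
The pairs $(\bm z_m,\tilde{\bm z}_m)\sim P^{\otimes2}$, the noises
$\zeta^i_m\sim\mathsf N(0,1)$ and the initial positions are all independent.
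At each step, all particles see the same pair of examples.

We leave $\bm c$ free because the formulas printed in \cite{KYNX} do not share
one normalization. The potential in \cite[Thm.~3.2]{KYNX} is $J$ with
$\bm c=(1,1/\gamma)$. The gradient in \cite[Eq.~(2.31a)]{KYNX}, multiplied by
$N$ as is usual in mean-field scaling, has $\bm c=(-\gamma,1)$. Without that
factor it has $\bm c_N=(-\gamma/N,1/N)$, and the drift disappears in the limit.
Theorem \ref{thm:main} covers all three cases. The first gives exactly the PDE
printed in \cite{KYNX}.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}
We work under the following conditions from \cite{KYNX}.
\begin{itemize}
\item[\textbf{(A.1)}] The features lie in a bounded set $\mathcal X\subset\R^d$,
and the labels satisfy $|y|\le1$.
\item[\textbf{(A.2)}] $\Xi=[\xi_l,\xi_u]$, where $0\le\xi_l<\xi_u<\infty$.
\item[\textbf{(A.3)}] The initial positions are i.i.d.\ with a law $\mu_0$ on
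$\Xi$ that has a density $q_0$.
\end{itemize}
The bound on the labels is used in the proofs of \cite{KYNX}; Remark
\ref{rem:labels} relaxes it. The Slater condition listed there is not needed.

\subsection{The scaling limit}
Let $\mu^N_t\df\hmu_{\lfloor t/\eta\rfloor}$, and let $W_p$ denote the
$p$-Wasserstein distance.

\begin{theorem}\textsc{(Mean-Field Limit, cf.\ \cite[Thm.~3.2]{KYNX})}
\label{thm:main}
Assume \textbf{\textup{(A.1)--(A.3)}}, and let $\eta=\eta_N\to0$ as
$N\to\infty$. There is a deterministic family $(\mu_t)_{t\ge0}$ of probability
measures on $\Xi$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For every $T<\infty$, $\sup_{t\le T}W_2(\mu^N_t,\mu_t)\to0$ in
probability. In particular, $\mu^N_t\to\mu_t$ weakly, in probability, for each
$t$. If $\eta_N\log N\to0$, the convergence is almost sure.
\item Each $\mu_t$ has a density $p_t$. The map $(t,\xi)\mapsto p_t(\xi)$ is
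$C^\infty$ on $(0,\infty)\times\Xi$, and it is the only such family of
probability densities that satisfies
\begin{subequations}\label{eq:pde}
\begin{align}
&\partial_tp_t=\partial_\xi\big(p_t\,\partial_\xi J(\xi,p_t)\big)
+\beta^{-1}\partial_\xi^2p_t, &&t>0,\ \xi\in\Xi,\\
&\partial_\xi p_t+\beta p_t\,\partial_\xi J(\xi,p_t)=0,
&&t>0,\ \xi\in\{\xi_l,\xi_u\},\\
&p_0=q_0,\quad \|p_t-q_0\|_{L^1}\to0 &&\text{as }t\downarrow0.
\end{align}
\end{subequations}
\end{enumerate}
The same conclusions hold if the $N$th system is run with coefficients $\bm c_N$
and a data law $P_N$ on $[-1,1]\times\mathcal X$, where $\bm c_N\to\bm c$ and
$P_N\to P$ weakly.
\end{theorem}

Appendix \ref{app:thm} contains the proof. We add three comments.

First, \cite{KYNX} places further logarithmic conditions on $\eta_N$, and
explains after the theorem that convergence is meant in probability. Part (i)
needs only $\eta_N\to0$ for this. In part (ii), the equation and the boundary
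conditions are imposed for $t>0$ because $q_0$ is merely integrable. The last
sentence of the theorem covers training sets that grow with $N$.

Second, the particles are exchangeable, so (i) implies propagation of chaos
\cite[Prop.~2.2]{Szn91}: any fixed number $\ell$ of particles at step
$\lfloor t/\eta\rfloor$ converge in law to $\mu_t^{\otimes\ell}$.

Third, the description of $\mu_t$ by a reflected diffusion can be recovered
afterwards. Let $\theta_t$ be the nonlinear process of \cite{Szn84} with initial
law $\mu_0$, drift $-\partial_\xi J(\theta_t,\mathrm{Law}(\theta_t))$, noise
$\sqrt{2/\beta}\,\dd W_t$, and reflection at the endpoints. The cosines used
below have zero derivative at the endpoints, so It\^o's formula shows that the
laws of $\theta_t$ have zero defect in the sense of \eqref{eq:D}. Lemma
\ref{lem:stab} then gives $\mathrm{Law}(\theta_t)=\mu_t$.

\section{Conclusions}
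The mean-field limit of the projected particle method can be read off from the
cosine coefficients of the empirical measure. The projection enters through one
inequality, and the Robin conditions express that a distribution function stays
equal to $0$ and $1$ at the endpoints. The argument relies on the particles
being one-dimensional, as they are for radial kernels in any feature dimension,
and on $\beta$ being finite. It gives no rate of convergence.

\appendix
\section{Proof of Main Results}\label{app}

\textbf{Notations}. Let $\kappa=\pi/(\xi_u-\xi_l)$. Use the variable
$x=\kappa(\xi-\xi_l)$, and multiply both $t$ and $\eta$ by $\kappa^2/\beta$.
We keep the names of the measures, and we may assume $\eta\le1$. With
$\mathscr P$ the projection onto $[0,\pi]$, the recursion \eqref{eq:alg} becomes
\begin{equation}\label{eq:X}
X^i_{m+1}=\mathscr P\big(X^i_m+\eta h^i_m+\sqrt{2\eta}\,\zeta^i_m\big),
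\end{equation}
where $h^i_m$ is $-\beta/\kappa$ times the gradient in \eqref{eq:alg}. Put
$b=-(\beta/\kappa)\partial_\xi J$. The first two lines of \eqref{eq:pde} become
\begin{equation}\label{eq:pde2}
\partial_tp=\partial_x(\partial_xp-bp),\qquad
\partial_xp-bp=0\ \text{ at }x\in\{0,\pi\},\qquad b=b(x,p_t).
\end{equation}

Let $\E_m$ denote expectation given the initial positions and everything drawn
before step $m$. Constants $C$ may change from line to line, but never depend on
$N$. We use only these properties of the model:
\begin{equation}\label{eq:model}
|h^i_m|\le C,\qquad
\big|\E_mh^i_m-b(X^i_m,\hmu_m)\big|\le\epsilon_N,\qquad
b(x,\nu)=\int a(x,x')\,\nu(\dd x'),
\end{equation}
where $a\in C^\infty([0,\pi]^2)$ and $\epsilon_N\to0$ is deterministic. They
follow from \eqref{eq:j}, since $\varrho$ and $y\tilde y$ are bounded. If
$\bm c$ and $P$ are fixed, then $\epsilon_N=0$. Otherwise, the kernels $a_N$
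built from $(\bm c_N,P_N)$ are uniformly Lipschitz and converge pointwise to
$a$, so we can take $\epsilon_N=\|a_N-a\|_\infty$.

Write $\langle f,\nu\rangle=\int f\,\dd\nu$ and $(f,g)=\int_0^\pi fg\,\dd x$,
and let $\|\cdot\|$ be the norm of $L^2=L^2(0,\pi)$. Fix $T<\infty$. A
\emph{path} is a measurable family $\nu=(\nu_t)_{t\le T}$ of probability
measures on $[0,\pi]$. Its \emph{residual} against a smooth function $f$ is
\[
R_f(t)\df\langle f,\nu_t-\mu_0\rangle
-\int_0^t\big\langle f''+b(\cdot,\nu_s)f',\nu_s\big\rangle\,\dd s.
\]
We write $R_k$ for the residual against $\cos kx$, and define the \emph{defect}
of the path by
\begin{equation}\label{eq:D}
D(\nu)\df\sum_{k\ge1}\frac{\min\{1,r_k\}^2}{k^2},\qquad
r_k\df\sup_{t\le T}|R_k(t)|.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}
We need three lemmas, which are proved in the next three subsections. Only the
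first involves probability.

\begin{lemma}\textsc{(Consistency)}\label{lem:cons}
$D(\mu^N)\to0$ in probability, and almost surely if $\eta_N\log N\to0$.
\end{lemma}

\begin{lemma}\textsc{(Stability)}\label{lem:stab}
There is a constant $C=C(a,T)$ such that any two paths $\nu,\tilde\nu$, with
distribution functions $F_t,\tilde F_t$, satisfy
\[
\sup_{t\le T}\|F_t-\tilde F_t\|^2\le C\big(D(\nu)+D(\tilde\nu)\big).
\]
\end{lemma}

\begin{lemma}\textsc{(Smoothness)}\label{lem:reg}
Suppose $(\mu_t)_{t\ge0}$ has zero defect for every $T$. Then it has densities
$p_t$ that are $C^\infty$ on $(0,\infty)\times[0,\pi]$ and solve
\eqref{eq:pde2} there. Moreover, $p_0=q_0$, and $p_t\to q_0$ in $L^1$ as
$t\downarrow0$.
\end{lemma}

By Lemma \ref{lem:cons}, we can choose one realization $\nu^N$ of each $\mu^N$
so that $D(\nu^N)\to0$. By Lemma \ref{lem:stab}, their distribution functions
are Cauchy in $L^2$, uniformly in $t\le T$. For two probability measures on
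$[0,\pi]$ with distribution functions $F$ and $\tilde F$,
\begin{equation}\label{eq:W}
W_2^2\le\pi W_1=\pi\|F-\tilde F\|_{L^1}\le\pi^{3/2}\|F-\tilde F\|.
\end{equation}
Hence $\nu^N_t$ converges in $W_2$, uniformly in $t$, to a deterministic path
$\mu_t$. Residuals pass to the limit by bounded convergence, so $D(\mu)=0$. By
Lemma \ref{lem:stab}, no other path has zero defect. The paths for different $T$
therefore agree, and define $\mu_t$ for all $t\ge0$. Applying Lemma
\ref{lem:stab} and \eqref{eq:W} to $\mu^N$ and $\mu$ gives
\[
\sup_{t\le T}W_2^4(\mu^N_t,\mu_t)\le C\,D(\mu^N),
\]
and (i) follows from Lemma \ref{lem:cons}.

Lemma \ref{lem:reg} gives all of (ii) except uniqueness. Given another solution,
multiply \eqref{eq:pde2} by $\cos kx$ and integrate by parts twice. The boundary
terms vanish, so $R_k\equiv0$ for every $k$, and the solution equals $\mu$.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:cons}}
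Fix $k\ge1$ and $\delta>0$, and let $f$ be either of the functions
\[
f_\pm(x)=\pm\cos kx+\delta w(x),\qquad w(x)=(x-\pi/2)^2.
\]
Then $f'(0)<0<f'(\pi)$. Modify $f$ outside $[0,\pi]$ by multiplying $f'$ by a
smooth nonnegative cutoff, equal to $1$ on $[0,\pi]$ and supported in a small
enough neighborhood of it. The new $f$ has bounded derivatives, is nonincreasing
on $(-\infty,0]$, and is nondecreasing on $[\pi,\infty)$. Therefore
\begin{equation}\label{eq:key}
f\circ\mathscr P\le f\quad\text{on }\R.
\end{equation}
In this proof, $C$ may depend on $f$ and $T$.

The increment $\Delta=\eta h^i_m+\sqrt{2\eta}\,\zeta^i_m$ in \eqref{eq:X}
satisfies
\[
\E_m\Delta=\eta\,b(X^i_m,\hmu_m)+O(\eta\epsilon_N),\qquad
\E_m\Delta^2=2\eta+O(\eta^{3/2}),\qquad \E_m|\Delta|^3=O(\eta^{3/2}).
\]
Remove the projection by \eqref{eq:key}, expand $f(X^i_m+\Delta)$ to second
order, and average over $i$:
\[
\E_m\langle f,\hmu_{m+1}\rangle\le\langle f,\hmu_m\rangle
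+\eta\big\langle f''+b(\cdot,\hmu_m)f',\hmu_m\big\rangle
+C\eta(\sqrt\eta+\epsilon_N).
\]
Define the martingale
\[
M_n=\langle f,\hmu_0-\mu_0\rangle+\sum_{m<n}d_m,\qquad
d_m=\langle f,\hmu_{m+1}\rangle-\E_m\langle f,\hmu_{m+1}\rangle.
\]
On each interval $[n\eta,(n+1)\eta)$, the residual of $\mu^N$ varies by at most
$C\eta$. Summing over $m$ thus gives
\begin{equation}\label{eq:upper}
\sup_{t\le T}R_f(t)\le\max_{n\le T/\eta}M_n+C(\sqrt\eta+\epsilon_N).
\end{equation}

To bound $M$, recall that $\E e^{\lambda(U-\E U)}\le e^{\lambda^2\ell^2/2}$ for
all real $\lambda$ if $|U|\le\ell$, or if $U$ is an $\ell$-Lipschitz function of
a standard Gaussian \cite[Lemma 2.2, Thm.~5.5]{BLM}. Let
$Y_i=f(\mathscr P(X^i_m+\sqrt{2\eta}\,\zeta^i_m))$. Given the past, the $Y_i$ are
independent, and each is a $C\sqrt\eta$-Lipschitz function of $\zeta^i_m$. Since
$|f(X^i_{m+1})-Y_i|\le C\eta$,
\[
d_m=\frac1N\sum_{i=1}^N(Y_i-\E_mY_i)+U_m,\qquad \E_mU_m=0,\quad |U_m|\le C\eta.
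\]
By the Cauchy--Schwarz inequality,
$\E_me^{\lambda d_m}\le e^{C\lambda^2\eta(\eta+1/N)}$. Also
$\E e^{\lambda M_0}\le e^{C\lambda^2/N}$, so
$\E e^{\lambda M_n}\le e^{C\lambda^2(\eta+1/N)}$ for $n\le T/\eta$. Applying
Doob's maximal inequality to $e^{\lambda M_n}$ and optimizing over $\lambda>0$,
we get
\[
\mathbb P\Big(\max_{n\le T/\eta}M_n>\delta\Big)
\le\exp\Big(-\frac{\delta^2}{C(\eta+1/N)}\Big).
\]
This bound tends to $0$, and it is summable in $N$ if $\eta_N\log N\to0$.

Finally, $\pm R_k=R_{f_\pm}-\delta R_w$, and $|R_w|\le C_0$ for every path, where
$C_0$ depends only on $a$ and $T$. For large $N$, \eqref{eq:upper} therefore
gives $r_k\le(2+C_0)\delta$ outside two events of the above probability. As
$\delta$ is arbitrary, $r_k\to0$ in probability, and almost surely by
Borel--Cantelli if $\eta_N\log N\to0$. The $k$th term of \eqref{eq:D} is at most
$k^{-2}$, so the same holds for $D(\mu^N)$.\hfill$\blacksquare$

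\subsection{Proof of Lemma \ref{lem:stab}}
Consider first one probability measure $\nu$, and let $F(x)=\nu([0,x])$.
Integration by parts shows that the drift $b(\cdot,\nu)$ and the distribution
function of the signed measure $b(\cdot,\nu)\nu$ are, respectively,
\[
b_F(x)\df a(x,\pi)-\big(\partial_{x'}a(x,\cdot),F\big),\qquad
G(F)(x)\df b_F(x)F(x)-\int_0^xb_F'F.
\]
These formulas make sense for every real or complex $F\in L^2$. The map
$F\mapsto b_F$ is affine and continuous from $L^2$ to each $C^n[0,\pi]$. Hence
$G:L^2\to L^2$ is a continuous polynomial of degree at most two. In particular,
it is bounded and Lipschitz on bounded sets. Integrating by parts again,
\begin{equation}\label{eq:ug}
\begin{aligned}
u_k&\df k^{-1}\langle\cos kx,\nu\rangle=(F-x/\pi,\sin kx),\\
g_k&\df-k^{-1}\langle b(\cdot,\nu)\sin kx,\nu\rangle=(G(F),\cos kx).
\end{aligned}
\end{equation}
Along a path, the definition of $R_k$ now reads
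\begin{equation}\label{eq:ode}
u_k(t)=\frac{\langle\cos kx,\mu_0\rangle}{k}
+\int_0^t\big(kg_k-k^2u_k\big)\,\dd s+\frac{R_k(t)}k.
\end{equation}

Subtract the equations for $\nu$ and $\tilde\nu$, and put
$\rho=(R_k-\tilde R_k)/k$. Variation of constants, applied to the absolutely
continuous function $u_k-\tilde u_k-\rho$, gives
\[
(u_k-\tilde u_k)(t)=\int_0^tke^{-k^2(t-s)}(g_k-\tilde g_k)(s)\,\dd s
+\rho(t)-\int_0^tk^2e^{-k^2(t-s)}\rho(s)\,\dd s.
\]
By the Cauchy--Schwarz inequality,
\[
|u_k-\tilde u_k|(t)\le\Big(\frac12\int_0^t(g_k-\tilde g_k)^2\,\dd s\Big)^{1/2}
+\frac2k(r_k+\tilde r_k).
\]
The left side is at most $2/k$, so we may replace $r_k$ and $\tilde r_k$ by their
minima with $1$. Now square and sum over $k$. Parseval's identity for the sines
and Bessel's inequality for the cosines yield
\[
\frac\pi2\|F_t-\tilde F_t\|^2\le
\frac\pi2\int_0^t\|G(F_s)-G(\tilde F_s)\|^2\,\dd s
+16\big(D(\nu)+D(\tilde\nu)\big).
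\]
Since $G$ is Lipschitz on the bounded set of distribution functions,
Gr\"onwall's inequality finishes the proof.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:reg}}

\subsubsection{Smoothness in time}
By \eqref{eq:ug}, the map $F\mapsto u=(u_k)$ is an affine isomorphism from $L^2$
to $\ell^2$, and $(g_k)=\Gamma(u)$ for a continuous polynomial $\Gamma$ on
complex $\ell^2$. Let $L$ bound both $\Gamma$ and its Lipschitz constant on the
closed ball $\mathcal B$ of radius $3$. Note that $\|u(t)\|_{\ell^2}\le2$,
because $|u_k|\le1/k$. Fix $t_0\ge0$. By \eqref{eq:ode} with $R_k=0$, the
function $v(z)=u(t_0+z)$, $z>0$, is a fixed point of
\begin{equation}\label{eq:Phi}
(\Phi v)_k(z)\df e^{-k^2z}u_k(t_0)
+z\int_0^1ke^{-k^2z(1-s)}\,\Gamma_k(v(sz))\,\dd s.
\end{equation}
On the sector $\Sigma=\{0<|z|<\tau,\ |\arg z|<\pi/3\}$ we have
$|e^{-k^2z}|\le1$ and $|ke^{-k^2z}|\le ke^{-k^2|z|/2}\le|z|^{-1/2}$. So, for
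$\mathcal B$-valued $v$ and $\tilde v$, in the supremum norm,
\[
\|\Phi v\|_\infty\le2+2L\sqrt\tau,\qquad
\|\Phi v-\Phi\tilde v\|_\infty\le2L\sqrt\tau\,\|v-\tilde v\|_\infty.
\]
Choose $\tau>0$ with $2L\sqrt\tau\le1/2$. A bounded $\ell^2$-valued map with
holomorphic coordinates is holomorphic. Thus $\Phi$ is a contraction of the
complete space of holomorphic maps $\Sigma\to\mathcal B$, and has a fixed point
there. It is also a contraction of the space of measurable maps
$(0,\tau)\to\mathcal B$, so this fixed point equals $u(t_0+\cdot)$ on $(0,\tau)$.
As $t_0\ge0$ is arbitrary and $\tau$ does not depend on it, $t\mapsto F_t$ is
$C^\infty$ from $(0,\infty)$ to $L^2$.

\subsubsection{The density, the equation and the boundary conditions}
For $t>0$, let $I_t(x)=\int_0^x\partial_tF_t$. Then
$u_k'=(\partial_tF_t,\sin kx)=-k(I_t,\cos kx)$, so the equation
$u_k'=kg_k-k^2u_k$ says that
\[
\langle\cos kx,\mu_t\rangle=\big(G(F_t)+I_t,\cos kx\big),\qquad k\ge1.
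\]
A finite signed measure on $[0,\pi]$ is determined by its mass and its cosine
coefficients. Hence $\mu_t$ has the density $p_t=\alpha(t)+G(F_t)+I_t$, where the
constant $\alpha(t)$ makes the mass equal to $1$. In particular, $\alpha$ is
smooth, $t\mapsto p_t$ is smooth into $L^2$, and
\begin{equation}\label{eq:boot}
p_t(x)=\alpha(t)+\int_0^x\big(b_{F_t}p_t+\partial_tF_t\big),\qquad
F_t(x)=\int_0^xp_t.
\end{equation}
If $t\mapsto p_t$ is smooth into $L^2$ or $C^n$, then so is the first integrand,
and $t\mapsto p_t$ is therefore smooth into $C^0$ or $C^{n+1}$, respectively. By
induction, $p$ is $C^\infty$ on $(0,\infty)\times[0,\pi]$. Differentiating
\eqref{eq:boot} in $x$ gives
\[
\partial_xp_t-b_{F_t}p_t=\partial_tF_t.
\]
The right side vanishes at both endpoints, because $F_t(0)=0$ and $F_t(\pi)=1$
for all $t>0$. These are the boundary conditions in \eqref{eq:pde2}. One more
derivative in $x$ gives the PDE.

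\subsubsection{The initial datum}
Since $R_k(0)=0$ for all $k$, we have $p_0=q_0$. Let $q_t$ be the convolution of
the even $2\pi$-periodic extension of $q_0$ with $\mathsf N(0,2t)$. This
multiplies the $k$th cosine coefficient by $e^{-k^2t}$, and $q_t\to q_0$ in
$L^1(0,\pi)$ as $t\downarrow0$. By \eqref{eq:ug}, $|kg_k|\le\|a\|_\infty$. Thus
\eqref{eq:Phi} with $t_0=0$ gives
\[
|(p_t-q_t,\cos kx)|\le\|a\|_\infty\min\{kt,1/k\},\qquad k\ge1,
\]
while $(p_t-q_t,1)=0$. By Parseval's identity and dominated convergence,
$\|p_t-q_t\|\to0$. Hence $p_t\to q_0$ in $L^1$.\hfill$\blacksquare$

\begin{remark}\textsc{(Unbounded Labels)}\label{rem:labels}
For fixed $\bm c$ and $P$, part (ii) and the convergence in probability need only
$\E|y|<\infty$. The kernel $a$ is still smooth, so only Lemma \ref{lem:cons} is
affected. We have $|h^i_m|\le H_m\df C(1+|y_m\tilde y_m|)$. Starting from the
actual positions at step $m$, carry out the one-step estimates with
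$h^i_m\bm1_{\{H_m\le A\}}$ in place of $h^i_m$, and define $d_m$ from this
truncated step. The constants now depend on $A$, and \eqref{eq:upper} acquires the
extra term
\[
\|f'\|_\infty\,\eta\sum_{m<\lfloor T/\eta\rfloor}
\big(H_m\bm1_{\{H_m>A\}}+\E[H_m\bm1_{\{H_m>A\}}]\big).
\]
Its mean is at most $2T\|f'\|_\infty\E[H_0\bm1_{\{H_0>A\}}]$. Let $N\to\infty$
and then $A\to\infty$.
\end{remark}

\end{document}
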